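# Optimal Series Tests for the Hybrid Scheme with Errors for Relatively Nonexpansive Mappings in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the hybrid scheme with errors for a countable family of relatively nonexpansive mappings in a uniformly convex and uniformly smooth Banach space. For families satisfying the NST-condition (II), we prove strong convergence under a divergent-series condition which allows the coefficients $\alpha_n$ to tend to $1$. The series involves a directional modulus of convexity of the dual space, and this modulus is optimal in every such space. More precisely, if $\omega(t)/t^2$ is positive and nondecreasing, the test "$\sum\omega(\varepsilon(1-\alpha_n))=\infty$ for all small $\varepsilon>0$" guarantees convergence of the error-free scheme for all such families exactly when the modulus dominates $\omega$, up to constants, in each direction. In infinite-dimensional $L^p$ spaces, $1<p<\infty$, we also obtain a necessary and sufficient condition on the coefficients and the error bounds jointly.

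## 1. Introduction

Throughout, $E$ is a real uniformly convex and uniformly smooth Banach space, and $J:E\to E^*$ is its normalized duality mapping. The Lyapunov functional is
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2. \tag{1.1}$$
For a nonempty closed convex set $C$, the generalized projection $P_Cx$ is the minimizer of $\phi(\cdot,x)$ on $C$. An asymptotic fixed point of $T:C\to C$ is the weak limit of a sequence $\{v_n\}\subset C$ with $v_n-Tv_n\to0$. We call $T$ *relatively nonexpansive* if its fixed point set $F(T)$ is nonempty, contains every asymptotic fixed point, and $\phi(w,Tx)\le\phi(w,x)$ for $w\in F(T)$, $x\in C$. We call $T$ *nonexpansive with respect to the Lyapunov functional* if $\phi(Tx,Ty)\le\phi(x,y)$ on $C$.

The hybrid method originates with Haugazeau [1]. It was developed in Hilbert spaces by Bauschke and Combettes [2] and Nakajo and Takahashi [3], and in Banach spaces by Matsushita and Takahashi [4]. Extending work of Wei and Cho [5], Plubtieng and Sriprad [6] considered the scheme
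$$\begin{gathered}
x_0\in C,\qquad y_n=T_n(x_n+e_n),\\
z_n=J^{-1}(\alpha_nJx_n+(1-\alpha_n)Jy_n),\qquad u_n=Sz_n,\\
H_n=\{z\in C:\phi(z,u_n)\le\phi(z,z_n)\le\alpha_n\phi(z,x_n)+(1-\alpha_n)\phi(z,x_n+e_n)\},\\
W_n=\{z\in C:\langle z-x_n,Jx_0-Jx_n\rangle\le0\},\\
x_{n+1}=P_{H_n\cap W_n}x_0 .
\end{gathered}\tag{1.2}$$

Two conditions of Nakajo, Shimoji and Takahashi [7, 8] are used with such schemes. A family $\{T_n\}$ satisfies the *NST-condition (II)* if all weak cluster points of each bounded sequence $\{v_n\}\subset C$ with $v_n-T_nv_n\to0$ belong to $\bigcap_nF(T_n)$. It satisfies the *NST\*-condition* if this holds whenever, in addition, $v_{n+1}-v_n\to0$. A constant family consisting of one relatively nonexpansive mapping satisfies both.

Theorem 3.1 of [6] gives strong convergence of (1.2) for relatively nonexpansive $T_n$ with the NST\*-condition, provided that $\sup\alpha_n<1$ and $e_n\to0$. There $S$ is assumed to be nonexpansive with respect to the Lyapunov functional and weakly sequentially continuous.

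Reich and Sabach [9] treat vanishing errors in the Bregman setting. For the shrinking projection method, which retains all earlier half-spaces, Kimura and Takahashi [10] need only $\liminf\alpha_n<1$, and Ibaraki and Saejung [11] allow nonsummable errors in the projections. The recent perturbed scheme of Uba [12] again assumes $\sup\alpha_n<1$. In Hilbert space, the error-free method satisfies $\sum(1-\alpha_n)^2\|x_n-y_n\|^2<\infty$; see [2] and, for a stochastic version, [13, Theorem 3.1]. This estimate is the starting point of our sufficiency proof. We know of no published result that determines how fast $\alpha_n$ may approach $1$ in a given Banach space.

In this paper we keep the scheme (1.2) unchanged and prove the following.

1. Weak continuity of $S$ is unnecessary. Under the NST-condition (II), the hypotheses $\sup\alpha_n<1$ and $e_n\to0$ can be replaced by a divergent-series condition (Theorem 3.1). This condition involves the geometry of $E$ only in the direction of one common fixed point.
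2. In every space $E$, we characterize the functions $\omega$, with $\omega(t)/t^2$ positive and nondecreasing, whose series test guarantees convergence for all such families (Theorem 3.4). The answer is a directional modulus, which can be much larger than the usual one (Example 4.4).
3. In infinite-dimensional $L^p$, we find exactly which sequences of coefficients and error bounds guarantee convergence for all such families (Theorem 4.3).

The necessity statements concern the whole class of relatively nonexpansive mappings, and our counterexamples are discontinuous. Under the NST\*-condition alone, $\alpha_n$ cannot in general approach $1$ (Remark 3.3).

## 2. Preliminaries

We write $B$ for the closed unit ball of $E$ and $t_+=\max\{t,0\}$. The mapping $J$ is a homogeneous, strictly monotone bijection, and $J$ and $J^{-1}$ are uniformly continuous on bounded sets. We have $\phi(x,y)\ge(\|x\|-\|y\|)^2$ and
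$$\phi(z,y)=\phi(z,x)+\phi(x,y)+2\langle z-x,Jx-Jy\rangle. \tag{2.1}$$
In particular, $\phi(x,y)+\phi(y,x)=2\langle x-y,Jx-Jy\rangle$. If $Jm=(1-\theta)Jx+\theta Jy$, then (2.1) gives
$$(1-\theta)\phi(z,x)+\theta\phi(z,y)=\phi(z,m)+(1-\theta)\phi(m,x)+\theta\phi(m,y). \tag{2.2}$$
For $h\in E^*$, put
$$\psi_x(h)=\phi(x,J^{-1}(Jx+h))=\|Jx+h\|^2-\|x\|^2-2\langle x,h\rangle .$$
This function is convex and nonnegative, with derivative $2(J^{-1}(Jx+h)-x)$.

**Lemma 2.1** (Kamimura and Takahashi [14]). *If $\phi(x_n,y_n)\to0$ and one of the two sequences is bounded, then $x_n-y_n\to0$.*

**Lemma 2.2** (Alber [15]). *Let $C$ be closed and convex, and let $y\in C$. Then $y=P_Cx$ if and only if $\langle z-y,Jy-Jx\rangle\ge0$ for all $z\in C$.*

**Lemma 2.3** (Matsushita and Takahashi [4]). *The fixed point set of a relatively nonexpansive mapping is closed and convex.*

The next observation belongs to the theory of generalized nonspreading mappings; compare [16].

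**Lemma 2.4.** *Let $D$ be closed and convex. If $S:D\to D$ is nonexpansive with respect to the Lyapunov functional and $F(S)\ne\emptyset$, then $S$ is relatively nonexpansive.*

*Proof.* Let $v_n\rightharpoonup v$ and $v_n-Sv_n\to0$. Then $\phi(v_n,Sv)=\phi(Sv_n,Sv)+o(1)\le\phi(v_n,v)+o(1)$. By (2.1), $\phi(v_n,Sv)-\phi(v_n,v)\to\phi(v,Sv)$. Hence $Sv=v$. The inequality $\phi(w,Sx)\le\phi(w,x)$ for $w\in F(S)$ is immediate. ∎

For $t\in[0,1]$ and $w\in E$, define
$$\begin{aligned}
\delta(t)&=\inf\{\phi(x,z):x,z\in B,\ t\le\|Jx-Jz\|\},\\
\delta_w(t)&=\min\Big\{t^2,\ \inf\{\phi(x,z):x,z\in B,\ t\le\|Jx-Jz\|\le|\langle w,Jx-Jz\rangle|\}\Big\},
\end{aligned}$$
with $\inf\emptyset=\infty$. The function $\delta$ is a form of the modulus of convexity of $E^*$. The function $\delta_w$ takes into account only chords lying in a cone determined by $w$, in the spirit of weak\* uniform rotundity [17]. By Lemma 2.1,
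$$0<\delta(t)\le\delta_w(t)\le t^2\qquad(0<t\le1).$$

A *gauge* is a function $\omega:[0,1]\to[0,1]$ such that $\omega(0)=0$ and $\omega(t)/t^2$ is positive and nondecreasing on $(0,1]$. A gauge is nondecreasing and satisfies $\omega(t)\le t^2$. Examples are $t^q$ with $q\ge2$ and, by scaling the pair $(x,z)$, the functions $\delta$ and $\delta_w$.

To measure the errors, let
$$\rho_\kappa(t)=\sup\{\phi(u,v)-\kappa\phi(u,x):u,x\in B,\ \|v-x\|\le t\}\qquad(\kappa\ge1,\ t\ge0).$$
This function is nondecreasing, $\rho_\kappa(t)\ge t^2$, and $\rho_\kappa(t)\to\rho_\kappa(0)=0$ as $t\to0$.

The following two lemmas are used to construct counterexamples.

**Lemma 2.5.** *Let $B_0$ be a closed ball centered at $0$, and let $g:B_0\to E^*$ be bounded, with $\inf_{v\in B_0}\langle w,g(v)\rangle>0$ for some $w\in E$. Define $Tv=J^{-1}(Jv+g(v))$ on $B_0$ and $Tv=Rw$ elsewhere. For large $R$, the mapping $T:E\to E$ is relatively nonexpansive, $F(T)=\{Rw\}$, and $Rw\notin B_0$.*

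*Proof.* For large $R$ and all $v\in B_0$,
$$\phi(Rw,Tv)-\phi(Rw,v)=\|Jv+g(v)\|^2-\|v\|^2-2R\langle w,g(v)\rangle\le0.$$
Off $B_0$ the required inequality is trivial. Since $\|g\|$ is bounded away from zero, so is $\|v-Tv\|$ on $B_0$. Thus a sequence with $v_n-Tv_n\to0$ eventually lies outside $B_0$ and converges to $Rw$. ∎

For a fixed anchor $x_0$, set
$$Q(x,z)=\{v\in E:\phi(v,z)\le\phi(v,x),\ \langle v-x,Jx_0-Jx\rangle\le0\}.$$
When $C=E$, $S=I$ and $e_n=0$, the scheme reads $x_{n+1}=P_{Q(x_n,z_n)}x_0$.

**Lemma 2.6.** *Let $x'\ne x$ satisfy $\langle x'-x,Jx-Jx_0\rangle=0$, and let*
$$h=Jx'-Jx+\theta(Jx-Jx_0),\qquad 0\le\theta\le1 .$$
*There is $t>0$ with $\psi_x(th)=2t\langle x'-x,h\rangle$. For such a $t$, the point $z=J^{-1}(Jx+th)$ satisfies $\phi(x',z)=\phi(x',x)$ and $x'=P_{Q(x,z)}x_0$.*

*Proof.* We have $\langle x'-x,h\rangle=\langle x'-x,Jx'-Jx\rangle>0$. The continuous function $\psi_x(th)/t$ tends to $0$ as $t\downarrow0$ and to $\infty$ as $t\to\infty$, so $t$ exists. By (2.1), $\phi(v,z)-\phi(v,x)=-2t\langle v-x',h\rangle$. Therefore
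$$Q(x,z)=\{v:\langle v-x',h\rangle\ge0,\ \langle v-x',Jx-Jx_0\rangle\ge0\}.$$
Since $Jx'-Jx_0=h+(1-\theta)(Jx-Jx_0)$, Lemma 2.2 applies. ∎

## 3. Main Results

We make the following standing assumptions. The sets $C\subset D\subset E$ are nonempty, closed and convex. The mappings $T_n:C\to C$ and $S:D\to D$ are relatively nonexpansive, and
$$F:=F(S)\cap\bigcap_nF(T_n)\neq\emptyset .$$
We take $\alpha_n\in[0,1]$ and write $\lambda_n=1-\alpha_n$ and $v_n=x_n+e_n$. The evaluations in (1.2) are understood to make sense, that is, $v_n\in C$ and $z_n\in D$. The setting of [6] has $D=C$. By Lemma 2.4, $S$ may be any mapping that is nonexpansive with respect to the Lyapunov functional, weakly continuous or not.

**Theorem 3.1.** *Under the standing assumptions, the sequence generated by (1.2) converges strongly to $P_Fx_0$ in each of the following cases.*

(a) *The family $\{T_n\}$ satisfies the NST-condition (II), and there are $w\in F$ and $\kappa\ge1$ such that*
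$$\sum_n\big[\varepsilon\,\delta_{w/\varepsilon}(\varepsilon\lambda_n)-\lambda_n\rho_\kappa(\|e_n\|)\big]_+=\infty\qquad\text{for all }\varepsilon\in(0,1]. \tag{3.1}$$

(b) *The family $\{T_n\}$ satisfies the NST\*-condition, $\limsup\alpha_n<1$, and $e_n\to0$.*

*Proof.* The argument has four steps, of which the first two are standard.

**Step 1** (the scheme is well defined). The inequalities defining $H_n$ and $W_n$ are affine in $z$, so both sets are closed and convex. For $z\in F$, (2.2) gives
$$\phi(z,u_n)\le\phi(z,z_n)\le\alpha_n\phi(z,x_n)+\lambda_n\phi(z,y_n)\le\alpha_n\phi(z,x_n)+\lambda_n\phi(z,v_n).$$
Hence $F\subset H_n$. Since $W_0=C$, Lemma 2.2 and induction give $F\subset W_n$ for all $n$.

**Step 2** (one weak cluster point in $F$ suffices). Put $\hat x=P_Fx_0$ and $\Delta_n=\phi(x_{n+1},x_n)$. By (2.1),
$$\phi(z,x_n)+\phi(x_n,x_0)\le\phi(z,x_0)\qquad(z\in W_n). \tag{3.2}$$
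Taking $z=x_{n+1}$ and $z=\hat x$, we see that $\phi(x_n,x_0)$ increases to a limit $L\le\phi(\hat x,x_0)$. Thus $\{x_n\}$ is bounded, $\sum\Delta_n<\infty$, and $x_{n+1}-x_n\to0$.

If a weak cluster point $x$ belongs to $F$, then $\phi(\hat x,x_0)\le\phi(x,x_0)\le L$. By (3.2), $\phi(\hat x,x_n)\to0$, and so $x_n\to\hat x$.

**Step 3** (along a subsequence, $e_n\to0$ and $Jy_n-Jx_n\to0$). In case (b), $\phi(x_{n+1},v_n)\to0$. Since $x_{n+1}\in H_n$, also $\phi(x_{n+1},z_n)\to0$. Hence $\lambda_n(Jy_n-Jx_n)=Jz_n-Jx_n\to0$, and the assertion holds for the whole sequence.

In case (a), suppose that $\|e_n\|+\|Jy_n-Jx_n\|\ge2r$ for all $n\ge N$, where $0<r\le1$. Choose $R\ge1$ bounding all $\|x_n\|$, and also bounding $\|y_n\|$ whenever $\|e_n\|\le1$. This is possible because $\phi(w,y_n)\le\phi(w,v_n)$. Put $c=\delta(r/(2R))/4$. Choose $\eta\in(0,r]$ such that $\|e_n\|\le\eta$ implies $\phi(w,v_n)\le\phi(w,x_n)+2c$. Finally, fix
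$$0<\varepsilon\le\min\{\eta,\ c/(4R),\ r/(2R),\ R^{-2}\}.$$

Consider $n\ge N$ for which the term in (3.1) is positive. Then $\lambda_n>0$ and $\lambda_n\|e_n\|^2<\varepsilon^3\lambda_n^2$. So $\|e_n\|\le\eta$ and $\|Jy_n-Jx_n\|\ge r$. Define $m$ by
$$Jm=\tfrac12(Jx_n+Jz_n)=(1-\lambda_n/2)Jx_n+(\lambda_n/2)Jy_n .$$
Then $\|m\|\le R$ and $\|Jy_n-Jm\|\ge r/2$, whence $\phi(m,y_n)\ge4c$. By (2.2),
$$\phi(w,m)\le(1-\lambda_n/2)\phi(w,x_n)+(\lambda_n/2)\phi(w,v_n)-2c\lambda_n\le\phi(w,x_n)-c\lambda_n .$$
Equivalently,
$$\|x_n\|^2-\|m\|^2+2\langle w,Jm-Jx_n\rangle\ge c\lambda_n .$$

If $\|x_n\|^2-\|m\|^2\ge c\lambda_n/2$, then $\phi(m,x_n)\ge(c\lambda_n/(4R))^2\ge(\varepsilon\lambda_n)^2$. Otherwise $\langle w,Jm-Jx_n\rangle\ge c\lambda_n/4$. Since $r\lambda_n/2\le\|Jm-Jx_n\|\le R\lambda_n$, the pair $(m/R,x_n/R)$ is then admissible in the definition of $\delta_{w/\varepsilon}(\varepsilon\lambda_n)$. In both cases,
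$$\phi(m,x_n)\ge\delta_{w/\varepsilon}(\varepsilon\lambda_n). \tag{3.3}$$

On the other hand, (2.2) with $\theta=1/2$ and the inclusion $x_{n+1}\in H_n$ yield
$$\begin{aligned}\phi(m,x_n)&\le\Delta_n+\phi(x_{n+1},z_n)\le2\Delta_n+\lambda_n\phi(x_{n+1},v_n)\\&\le(2+\kappa)\Delta_n+R^2\lambda_n\rho_\kappa(\|e_n\|).\end{aligned} \tag{3.4}$$
Since $\varepsilon\le R^{-2}$, (3.3) and (3.4) show that the $n$th term in (3.1) is at most $(2+\kappa)\Delta_n$. This contradicts $\sum\Delta_n<\infty$.

**Step 4** (conclusion). Along the subsequence from Step 3, we have $v_n-T_nv_n\to0$ and $z_n-x_n\to0$. Moreover, $\phi(x_{n+1},u_n)\le\phi(x_{n+1},z_n)\to0$, so $z_n-Sz_n\to0$. Let $x$ be a weak cluster point of $x_n$ along this subsequence. Then $x\in F(S)$.

In case (a), replace $v_n$ by $w$ at all other indices and apply the NST-condition (II). In case (b), $v_{n+1}-v_n\to0$, so the NST\*-condition applies to $\{v_n\}$. In either case $x\in F$, and Step 2 finishes the proof. ∎

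Case (b) is [6, Theorem 3.1] without weak continuity of $S$. Case (a) has the following consequences, because $\delta_w\ge\delta$ and $\delta_0(t)=t^2$.

**Corollary 3.2.** *Under the standing assumptions and the NST-condition (II), each of the following conditions implies $x_n\to P_Fx_0$.*

(i) *Along some subsequence, $\sup_k\alpha_{n_k}<1$ and $e_{n_k}\to0$.*

(ii) *All $e_n$ vanish, and $\sum\delta(\varepsilon\lambda_n)=\infty$ for every $\varepsilon\in(0,1]$.*

(iii) *All $e_n$ vanish, $0\in F$, and $\sum\lambda_n^2=\infty$.*

**Remark 3.3.** If $\limsup\alpha_n=1$, the NST\*-condition alone does not suffice, even for $E=\mathbb R$, $S=I$ and $e_n=0$. Choose an infinite set $G$ with $\sum_{n\in G}\lambda_n<\infty$. Let $T_nx=R$ for $|x-R|\le1$. Let $T_n$ move every other point toward $R$ by $1$ if $n\in G$, and by $2^{-n}$ if $n\notin G$. These mappings are relatively nonexpansive, with fixed point $R$.

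If $v_n-T_nv_n\to0$, then $v_n\to R$ along $G$, and $v_n$ eventually avoids each set $\{x:r\le|x-R|\le1\}$ with $0<r<1$. If also $v_{n+1}-v_n\to0$, it follows that $v_n\to R$. Thus the NST\*-condition holds. However, for $x_0=0$ and large $R$, the iterates stay below $2+\sum_{n\in G}\lambda_n<R-1$.

We now show that the moduli $\delta_w$ determine all valid tests given by gauges.

**Theorem 3.4.** *For every space $E$ as above and every gauge $\omega$, the following are equivalent.*

(i) *For each $w\in E$ there is $c\in(0,1]$ such that $\delta_w(t)\ge c\,\omega(ct)$ on $[0,1]$.*

(ii) *Under the standing assumptions and the NST-condition (II), $x_n\to P_Fx_0$ whenever, for some $\kappa\ge1$,*
$$\sum_n\big[\varepsilon\,\omega(\varepsilon\lambda_n)-\lambda_n\rho_\kappa(\|e_n\|)\big]_+=\infty\qquad\text{for all }\varepsilon\in(0,1].$$

(iii) *For $C=E$, $S=I$, $e_n=0$, every $x_0$ and every relatively nonexpansive $T_n\equiv T$, the sequence $\{x_n\}$ has a weak cluster point in $F(T)$ whenever $\sum\omega(\varepsilon\lambda_n)=\infty$ for all $\varepsilon\in(0,1]$.*

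*Proof.* Assume (i), and fix $w\in F$ and $\varepsilon\in(0,1]$. Let $c$ be the constant for $w/\varepsilon$. Then $\varepsilon\delta_{w/\varepsilon}(\varepsilon t)\ge c\varepsilon\,\omega(c\varepsilon t)$, so (ii) follows from Theorem 3.1. Clearly (ii) implies (iii).

Now suppose that (i) fails for some $w$. We construct an orbit that repeatedly visits flat parts of the dual sphere and travels between them at negligible cost.

**Step 1** (flat chords). There are unit vectors $\xi_k\in E$ and functionals $h_k$, with $t_k:=\|h_k\|\in(0,1]$, such that
$$\langle w,J\xi_k\rangle\ge0,\qquad\langle w,h_k\rangle\ge t_k,\qquad\psi_{\xi_k}(h_k)\le2^{-k}\omega(t_k/k)\qquad(k\ge1). \tag{3.5}$$

Indeed, let $c>0$ be small. Since $c\omega(ct)\le t^2$, the failure of (i) gives $x,z\in B$ for which $h=Jz-Jx$ satisfies
$$0<\|h\|\le|\langle w,h\rangle|,\qquad\phi(x,z)<c\,\omega(c\|h\|).$$
Because $\omega(t)/t^2$ is nondecreasing, we may rescale the pair so that $\max\{\|x\|,\|z\|\}=1$. Then $\phi(x,z)<4c^3$, so $\|h\|\le1$ when $c$ is small.

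Let $Jm=Jx+h/2$. Then $1/2\le\|m\|\le1$ and
$$\psi_m(h/2)+\psi_m(-h/2)=\psi_x(h)-2\psi_x(h/2)\le\phi(x,z).$$
For all four choices of signs, $\xi=\pm m/\|m\|$ and $h'=\pm h/(2\|m\|)$ therefore satisfy $\psi_\xi(h')\le4c\,\omega(2c\|h'\|)$. Suitable signs and a sufficiently small $c$ give (3.5). In particular, $\|w\|\ge1$.

**Step 2** (moves). Put $a=w/\|w\|$ and $x_0=-a$. Write $\ell(x)=\phi(x,x_0)$ and $\nu(x)=Jx-Jx_0$, and let
$$A=\{x:4\le\ell(x)\le5\},\qquad U=\{x\ne0:\langle a,Jx\rangle>-\|x\|/8\}.$$
For $x\in A\cap U$,
$$1\le\|x\|\le4,\qquad\|\nu(x)\|\le5,\qquad\langle x,\nu(x)\rangle\ge2,\qquad\langle a,\nu(x)\rangle\ge\tfrac12 . \tag{3.6}$$
The third inequality follows from $2\langle x,\nu(x)\rangle=\|x\|^2+\ell(x)-1$.

A *move* from $x$ is given by $\lambda\in(0,1]$ and $g\in E^*$ with
$$\|g\|\le5,\qquad\langle a,g\rangle\ge\frac1{21\|w\|}. \tag{3.7}$$
It leads to $x^+=P_{Q(x,z)}x_0$, where $Jz=Jx+\lambda g$. The set $Q(x,z)$ will be nonempty in every move we use. Since $x\notin Q(x,z)$, (2.1) gives
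$$\ell(x^+)-\ell(x)\ge\phi(x^+,x)>0. \tag{3.8}$$
The move from $x_0$ with $\lambda=1$ and $g=4Ja$ has $Q(x_0,z)=\{v:\langle v,Ja\rangle\ge1\}$. It leads to $a\in U$, and $\ell(a)=4$.

**Step 3** (steering). Let $x\in A\cap U$, let $\xi\in U$ be a unit vector, and let $0<\tau<5-\ell(x)$. We claim that finitely many moves lead from $x$ to a positive multiple of $\xi$, increasing $\ell$ by less than $\tau$.

For $y\in U$, the convex function $t\mapsto\|y+ta\|$ does not vanish on $[0,\infty)$. Its derivative $\langle a,J(y+ta)\rangle/\|y+ta\|$ is nondecreasing. Hence the segment $[y,a]$ lies in the cone $U$. Normalizing $[x,a]$ and $[a,\xi]$, we obtain a Lipschitz path $\gamma:[0,1]\to U$ of unit vectors from $x/\|x\|$ to $\xi$.

Let $N$ be large. Suppose that the current point $y\in A$ is a positive multiple of $\gamma(j/N)$, and put $\zeta=\gamma((j+1)/N)$. If $\zeta=\gamma(j/N)$, no move is needed. Otherwise let
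$$y'=\frac{\langle y,\nu(y)\rangle}{\langle\zeta,\nu(y)\rangle}\,\zeta .$$
All estimates that follow are uniform in $j$ and $y$. By (3.6), $y'$ is a positive multiple of $\zeta$ and $\|y'-y\|=O(1/N)$. Thus $d=\|Jy'-Jy\|=o(1)$. Since $\langle y'-y,\nu(y)\rangle=0$,
$$\ell(y')-\ell(y)=\phi(y',y)\le2d\|y'-y\|=o(1/N). \tag{3.9}$$

Apply Lemma 2.6 with $h=Jy'-Jy+4d\,\nu(y)$, noting that $4d\le1$ for large $N$. By (3.6), $\langle a,h\rangle\ge d$ and $\|h\|\le21d$. So $g=h/\|h\|$ satisfies (3.7). The lemma gives $\lambda>0$ such that $y'=P_{Q(y,z)}x_0$ and $\phi(y',z)=\phi(y',y)$, where $Jz=Jy+\lambda g$. By (3.9) and Lemma 2.1, $\lambda=\|Jz-Jy\|\le1$ for large $N$. Thus a move leads from $y$ to $y'$.

By (3.9), at most $N$ such moves increase $\ell$ by $o(1)$ in total. In particular, all points remain in $A$ for large $N$, and the claim follows.

**Step 4** (flat moves). Put $\gamma_k=16\cdot2^{-k}\omega(t_k/k)$, so that $\gamma_k=o(t_k^2)$. We claim that there is $k_0\ge8$ with the following property. If $k\ge k_0$ and $x\in A$ is a positive multiple of $\xi_k$, then there is a move with $\lambda=t_k$ such that
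$$x^+\in U,\qquad\ell(x^+)-\ell(x)\le\gamma_k . \tag{3.10}$$

Let $h=\|x\|h_k$ and $\nu=\nu(x)$. Then $\psi_x(h)\le\gamma_k$. Choose $\beta\in\mathbb R$ minimizing the coercive function $\beta\mapsto\psi_x(h+\beta\nu)$, and let $Jz=Jx+h+\beta\nu$. Minimality gives
$$\langle z-x,\nu\rangle=0,\qquad\phi(x,z)\le\gamma_k .$$

If $\psi_x(f)\le\gamma_k$, then $|\,\|Jx+f\|-\|x\|\,|\le\sqrt{\gamma_k}$. The formula for $\psi_x$ then shows that $|\langle x,f\rangle|=O(\sqrt{\gamma_k})$. Apply this to $f=h$ and $f=h+\beta\nu$. Since $\langle x,\nu\rangle\ge2$, we get $|\beta|=o(t_k)$, uniformly in $x$. By (3.5) and (3.6), $g=(h+\beta\nu)/t_k$ satisfies (3.7) for large $k$. In particular, $z\ne x$.

Now put
$$\theta=\frac{\phi(x,z)}{\phi(x,z)+\phi(z,x)},\qquad x'=x+\theta(z-x).$$
The affine function $\phi(\cdot,z)-\phi(\cdot,x)$ vanishes at $x'$, and $\langle x'-x,\nu\rangle=0$. Therefore $x'\in Q(x,z)$. By (2.1) and convexity,
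$$\ell(x^+)-\ell(x)\le\ell(x')-\ell(x)=\phi(x',x)\le\theta\phi(z,x)\le\phi(x,z)\le\gamma_k .$$
By (3.8) and Lemma 2.1, $\|x^+-x\|$ is uniformly small for large $k$. Since $\langle a,Jx\rangle\ge0$ and $\|x\|\ge1$, this gives $x^+\in U$. Thus (3.10) holds.

**Step 5** (the counterexample). Start with the move from $x_0$ to $a$. For $k=k_0,k_0+1,\dots$, repeat the following operation $N_k=\lceil1/\omega(t_k/k)\rceil$ times: steer to a positive multiple of $\xi_k$, and then make the move of Step 4. Choose the successive steering tolerances with sum less than $1/2$. Since
$$\sum_{k\ge k_0}N_k\gamma_k\le32\sum_{k\ge8}2^{-k}=\tfrac14,$$
the value of $\ell$ stays below $5$, and the construction continues indefinitely.

We obtain points $x_n\in4B$ and moves $(\lambda_n,g_n)$. The points are distinct by (3.8). For every $\varepsilon\in(0,1]$,
$$\sum_n\omega(\varepsilon\lambda_n)\ge\sum_{k\ge\max\{k_0,1/\varepsilon\}}N_k\,\omega(t_k/k)=\infty .$$
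Define $g(x_n)=g_n$, and $g=Ja$ at the other points of $4B$. Lemma 2.5 gives a relatively nonexpansive $T$ whose fixed point lies outside $4B$. With $\alpha_n=1-\lambda_n$, the scheme (1.2) generates exactly $\{x_n\}$. All its weak cluster points lie in $4B$, so (iii) fails. ∎

**Corollary 3.5.** *If $E$ is finite-dimensional, the conditions of Theorem 3.4 hold if and only if $\delta(t)\ge c\,\omega(ct)$ on $[0,1]$ for some $c\in(0,1]$.*

*Proof.* Choose $w_1,\dots,w_m$ such that $\max_j|\langle w_j,h\rangle|\ge\|h\|$ for all $h\in E^*$. Then $\delta=\min_j\delta_{w_j}$, while $\delta\le\delta_w$ for every $w$. ∎

## 4. Applications to $L^p$ Spaces

Theorem 3.4 concerns tests applied to all sequences of coefficients. In $L^p$ we can decide each individual sequence, together with its error bounds. In this section,
$$1<p<\infty,\qquad s=\min\{p,2\},\qquad q=\frac{s}{s-1}.$$
The letters $c,K$ denote positive constants, and $t^{[r]}=|t|^r\operatorname{sgn}t$. The first lemma rests on a signed form of Aldaz's stability version of Hölder's inequality [18].

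**Lemma 4.1.** *In $E=L^p$ there is $\kappa\ge1$ such that, for all $u,x,z$,*
$$\phi(x,z)\le\kappa(\phi(u,x)+\phi(u,z)),\qquad\phi(u,z)\le\kappa(\phi(u,x)+\phi(x,z)). \tag{4.1}$$
*Moreover, $\rho_\kappa(t)\le Kt^s$ and $\delta(t)\ge ct^q$ on $[0,1]$.*

*Proof.* For real $a,b$, consider
$$\frac{|a|^p}p+\Big(1-\frac1p\Big)|b|^p-ab^{[p-1]}\qquad\text{and}\qquad\big(a^{[p/2]}-b^{[p/2]}\big)^2 .$$
Both expressions are $p$-homogeneous and positive for $a\neq b$. Both vanish to exactly second order at $a=b\ne0$. By compactness, they are comparable.

Let $Mx=\|x\|^{1-p/2}x^{[p/2]}$ and $M0=0$. Integration shows that $\phi(\xi,\zeta)$ is comparable to $\|M\xi-M\zeta\|_2^2$ for unit vectors. For $a,b\ge0$,
$$\phi(a\xi,b\zeta)=(a-b)^2+ab\,\phi(\xi,\zeta), \tag{4.2}$$
and the same identity holds for the squared distance in $L^2$. So the comparison holds on all of $E$, which proves (4.1).

For unit vectors, $\|M\xi-M\zeta\|_2^2\le K\|\xi-\zeta\|^s$. This follows pointwise if $p\le2$, and from the mean value theorem and Hölder's inequality if $p>2$. Combining (4.2) with $\max\{a,b\}\|\xi-\zeta\|\le2\|a\xi-b\zeta\|$, we obtain
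$$\phi(x,z)\le K\|x-z\|^s\qquad(x,z\in2B), \tag{4.3}$$
where we may take $K\ge2$. The bound on $\rho_\kappa$ follows from (4.1) and (4.3).

Finally, let $x,z\in B$ and $t=\|Jx-Jz\|$. Choose a unit vector $e$ with $\langle e,Jx-Jz\rangle=t$, and put $\tau=(t/K)^{q-1}\le1$. Expanding $0\le\phi(x-\tau e,z)$ by (2.1) gives $\phi(x,z)\ge2\tau t-K\tau^s=K^{1-q}t^q$. ∎

**Lemma 4.2.** *Let $E=L^p$ be infinite-dimensional, and let $\mu_k\in(0,1]$, $k\ge0$, satisfy $\sum\mu_k^q<\infty$. There are $w\in E$, $f\in E^*$ with $\langle w,f\rangle>0$, and a bounded sequence of distinct points $\xi_k$ with the following properties. Put*
$$h_k=J\xi_{k+1}-J\xi_k+\mu_k(J\xi_k-J\xi_0),\qquad m_k=\langle\xi_{k+1}-\xi_k,h_k\rangle .$$
*Then $\langle\xi_{k+1}-\xi_k,J\xi_k-J\xi_0\rangle=0$. With constants independent of $k$,*
$$\|h_k\|\le K\mu_k,\qquad\langle w,h_k\rangle\ge c\mu_k,\qquad\psi_{\xi_k}(th_k)\le Kt^2m_k\quad(0\le t\le c), \tag{4.4}$$
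$$c|t|^q\le\psi_{\xi_k}(tf)\le K|t|^q,\qquad\|J^{-1}(J\xi_k+tf)-\xi_k\|\le K|t|^{q-1}\quad(|t|\le c). \tag{4.5}$$

*Proof.* Choose disjointly supported unit vectors $a,b,a_0,a_1,\dots$.

**Case 1** ($p\le2$). Here $q$ is the conjugate exponent of $p$. Put $w=a_0+b$, $f=Jb$, and
$$J\xi_k=Ja-\sum_{j\ge k}\mu_jJa_j .$$
The norms $n_k=\|\xi_k\|$ lie in $[1,n_0]$, and
$$\xi_k=n_k^{2-q}\Big(a-\sum_{j\ge k}\mu_j^{q-1}a_j\Big),\qquad h_k=\mu_k\Big(Ja_k+\sum_{j<k}\mu_jJa_j\Big).$$
These formulas give the required orthogonality and the first two bounds in (4.4). They also give $m_k=-\langle\xi_k,h_k\rangle=n_k^{2-q}\mu_k^q$. By concavity of $t\mapsto t^{2/q}$,
$$\psi_{\xi_k}(th_k)\le\frac2q\,m_k\Big((1-t)^q-1+qt+t^q\sum_{j<k}\mu_j^q\Big)\le Kt^2m_k\qquad(0\le t\le1).$$
Finally, (4.5) follows from
$$\begin{gathered}\psi_{\xi_k}(tf)=(n_k^q+|t|^q)^{2/q}-n_k^2,\\ J^{-1}(J\xi_k+tf)=(n_k^q+|t|^q)^{2/q-1}\big(n_k^{q-2}\xi_k+t^{[q-1]}b\big).\end{gathered}$$

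**Case 2** ($p>2$). Now $q=2$. Identify the span of $a,b$ with $\ell_p^2$. On the open positive quadrant, $J$ is a smooth diffeomorphism with positive definite derivative. Put $\xi_0=0$, $\xi_1=w=(1,1)$ and $f=Jw$. For $k\ge1$, write $J\xi_k=(\sigma_1,\sigma_2)$ and set
$$\xi_{k+1}=\xi_k\pm\tau\mu_k\frac{(\sigma_2,-\sigma_1)}{\sigma_1+\sigma_2},$$
where $\tau>0$ is small. The step is annihilated by $J\xi_k$, and it changes the difference of the two coordinates by $\pm\tau\mu_k$. Choose the sign so that this difference stays in $[-\tau,\tau]$.

As long as the points lie in $[1/2,2]^2$,
$$0<\|\xi_{k+1}\|^2-\|\xi_k\|^2=\phi(\xi_{k+1},\xi_k)\le K\tau^2\mu_k^2,$$
with $K$ independent of $\tau$. Since $\sum\mu_k^2<\infty$, induction shows that for small $\tau$ all $\xi_k$, $k\ge1$, lie in $[3/4,3/2]^2$. They are distinct because their norms increase.

On this square, $\|J\xi_{k+1}-J\xi_k\|\le K\tau\mu_k$, $m_k\ge c\tau^2\mu_k^2$ and $\langle w,J\xi_k\rangle\ge c$. Fix $\tau$ small enough that $\langle w,h_k\rangle\ge c\mu_k/2$. Taylor's formula gives the remaining bounds for $k\ge1$. For $k=0$ they follow from $\psi_0(h)=\|h\|^2$, after adjusting the constants. ∎

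**Theorem 4.3.** *Let $E=L^p$ be infinite-dimensional. Let $\alpha_n\in[0,1]$ and $\eta_n\ge0$ be given. The following are equivalent.*

(i) *For every $L>0$,*
$$\sum_n\big(1-\alpha_n-L\eta_n^{s(s-1)}\big)_+^{\,s/(s-1)}=\infty . \tag{4.6}$$

(ii) *Under the standing assumptions and the NST-condition (II), the sequence (1.2) converges strongly to $P_Fx_0$ for all errors with $\|e_n\|\le\eta_n$.*

*If (i) fails, there is a counterexample with $C=E$, $S=I$ and $T_n\equiv T$ in which no weak cluster point is a fixed point.*

*Proof.* Write $\sigma=s(s-1)$. Assume (i), fix $\varepsilon\in(0,1]$, and take $L\ge1$. If $\lambda_n>L\eta_n^\sigma$, then Lemma 4.1 gives
$$\varepsilon\delta(\varepsilon\lambda_n)-\lambda_n\rho_\kappa(\|e_n\|)\ge\big(c\varepsilon^{q+1}-KL^{1-q}\big)\lambda_n^q .$$
For large $L$ the coefficient is positive. Thus (4.6) implies (3.1), and (ii) follows.

Suppose that the series (4.6) converges for some $L$. Let $G=\{n:\lambda_n>2L\eta_n^\sigma\}$. Then $\sum_{n\in G}\lambda_n^q<\infty$. List the $\lambda_n$, $n\in G$, in their order of occurrence as $\mu_0,\mu_1,\dots$. If $G$ is finite, continue the list by $\mu_k=2^{-k}$. Apply Lemma 4.2 and set $x_0=\xi_0$.

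Lemma 2.6 gives $t_k>0$ with $\psi_{\xi_k}(t_kh_k)=2t_km_k$. By (4.4), $t_k\ge\min\{c,2/K\}$. For $z=J^{-1}(J\xi_k+t_kh_k)$, Lemma 2.6 and (4.1) give
$$2t_km_k=\phi(\xi_k,z)\le2\kappa\phi(\xi_{k+1},\xi_k)\le4\kappa m_k .$$
Hence the functionals $g_k=t_kh_k/\mu_k$ are bounded, and $\inf_k\langle w,g_k\rangle>0$.

Let $B_0$ be a closed ball centered at $0$ that contains all points $J^{-1}(J\xi_k+tf)$ with $|t|\le c$. Fix $\vartheta\in(0,c]$, to be chosen small. Put $g(\xi_k)=g_k$, and $g=\vartheta f$ elsewhere on $B_0$. Let $T$ be given by Lemma 2.5. We choose the errors so that $x_n=\xi_k$, where $k$ is the number of elements of $G$ smaller than $n$.

If $n\in G$, take $e_n=0$. Then $Jz_n=J\xi_k+t_kh_k$, and Lemma 2.6 gives $x_{n+1}=\xi_{k+1}$. If $\lambda_n=0$, take $e_n=0$, so that $x_{n+1}=x_n$.

In the remaining case, $0<\lambda_n\le2L\eta_n^\sigma$. Put $b=(K/c)^{1/q}\lambda_n^{1/s}$. Choose
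$$t\in\big[\vartheta b/(1+b),\ \vartheta\min\{b,1\}\big]$$
so that $v_n=J^{-1}(J\xi_k-tf)$ is none of the points $\xi_j$. This is possible because the interval is uncountable. Then $Jz_n=Jx_n+\lambda_n(\vartheta-t)f$ and $0\le b(\vartheta-t)\le t$. By (4.5),
$$\phi(x_n,z_n)\le K\lambda_n^q(\vartheta-t)^q\le c\lambda_nt^q\le\lambda_n\phi(x_n,v_n).$$
Thus $x_n\in H_n$. Since $x_n=P_{W_n}x_0$, we get $x_{n+1}=x_n$. Furthermore,
$$\|e_n\|\le K(\vartheta b)^{q-1}=K'\vartheta^{q-1}\lambda_n^{1/\sigma}\le K'\vartheta^{q-1}(2L)^{1/\sigma}\eta_n,$$
where $K'$ is independent of $n$ and $\vartheta$. For small $\vartheta$, this is at most $\eta_n$. All iterates lie in $B_0$, which contains no fixed point of $T$. ∎

For instance, let $1-\alpha_n=(n+1)^{-a}$ and $\eta_n=(n+1)^{-b}$, with $a,b\ge0$. The conditions of Theorem 4.3 hold exactly when
$$a\le\frac{s-1}{s}\qquad\text{and}\qquad b>\frac{a}{s(s-1)} .$$

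We finish the section by showing that Corollary 3.5 fails in infinite dimensions.

**Example 4.4.** Let $1<p<2$, and let $X_k$ be $\mathbb R^2$ with the norm
$$\big((a^2+b^2/k^2)^{p/2}+(a^2/k^2+b^2)^{p/2}\big)^{1/p}.$$
Let $E$ be the $\ell_2$-sum of the $X_k$. It is a closed subspace of $\ell_2(\ell_p^2(\ell_2^2))$, so it is uniformly convex and uniformly smooth. The norms of the $X_k$ converge to that of $\ell_p^2$. Testing with $Jx=(1/2,0)$ and $Jz=(1/2,2t)$ in $X_k^*$, and letting $k\to\infty$, gives $\delta(t)=O(t^{p/(p-1)})$.

On the other hand, the duality mapping of each $X_k$ is Lipschitz. The last paragraph of the proof of Lemma 4.1 therefore gives $\phi(x,z)\ge c_k\|Jx-Jz\|^2$ on its unit ball. Given $w\neq0$, choose a projection $P$ onto finitely many summands with $\|w-Pw\|\le1/2$. If $\|h\|\le|\langle w,h\rangle|$, then $\|P^*h\|\ge\|h\|/(2\|w\|)$. Since $\phi$ is additive over the summands, $\delta_w(t)\ge c_wt^2$.

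Consequently, under the NST-condition (II) and without errors, $\sum(1-\alpha_n)^2=\infty$ suffices in this space, although $\delta(t)=o(t^2)$.

## 5. Applications to Maximal Monotone Operators

Let $A\subset E\times E^*$ be maximal monotone, with $A^{-1}0\ne\emptyset$. Its resolvents $J_r=(J+rA)^{-1}J$, $r>0$, are relatively nonexpansive, with $F(J_r)=A^{-1}0$ [4]. If $\liminf r_n>0$, then $\{J_{r_n}\}$ satisfies the NST-condition (II) [6, Lemma 5.1]. Lemma 2.4 and Theorems 3.1 and 4.3 now give the following extension of [6, Theorem 5.2] and of the corresponding result in [5].

**Theorem 5.1.** *Let $S:E\to E$ be nonexpansive with respect to the Lyapunov functional, and suppose that $F=A^{-1}0\cap F(S)\ne\emptyset$. Generate $\{x_n\}$ by (1.2) with $C=E$ and $T_n=J_{r_n}$, where $r_n>0$ and $\liminf r_n>0$. If (3.1) holds for some $w\in F$ and $\kappa\ge1$, then $x_n\to P_Fx_0$ strongly. In an infinite-dimensional $L^p$ space, $1<p<\infty$, it is enough that (4.6) hold for every $L>0$ with $\eta_n=\|e_n\|$.*
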